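\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the local extrema of Gao and Lu's double-well functional:\\
general domains, limiting loads and sharp Sobolev norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Our purpose is to determine for which loads and which norms the double-well
functional of D.Y.~Gao and X.~Lu has a local extremum. C.~Z\u{a}linescu
[arXiv:1612.05620] proved that on an interval, for small loads with a single
zero and for the $C^{1}$ norm, the only local extremum (modulo constants) is
a maximizer. We show that on every smooth bounded domain, for every load and
every norm, there is no local minimizer and at most one local maximizer modulo
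constants. We then give explicit necessary and sufficient conditions for local
maximality in each norm $W^{s,p}$, $s\geq1$, $1\leq p\leq\infty$. They cover
all integrable loads on an interval, all radial loads on an annulus (with
arbitrary competitors), and all smooth stationary points on a general domain,
including those where the strict Legendre condition fails. In particular, the
question left open by Z\u{a}linescu for $p\in[4,\infty)$ has a negative answer.
\end{abstract}

\section{Introduction}

We begin with the problem and the result to be improved. Let $\lambda>0$,
$\kappa:=\sqrt{2\lambda/3}$, and
\[
H(\xi):=\tfrac12\big(\tfrac12|\xi|^{2}-\lambda\big)^{2},\qquad
G(\xi):=\nabla H(\xi)=\big(\tfrac12|\xi|^{2}-\lambda\big)\xi .
\]
Up to a positive factor, Gao and Lu \cite{GL} consider
$\int_a^b(H(u')-fu)$ for $u\in C^{1}[a,b]$ with $u'(a)=u'(b)=0$. Their load
$f$ is continuous, has mean zero and exactly one zero, and satisfies
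$\|f\|_{1}<\kappa^{3}$. They assert that, modulo constants, there are two local
minimizers and one local maximizer. A version for radial functions on an
annulus appears in \cite{LG}.

Z\u{a}linescu corrected these statements. Let $F(x):=-\int_a^xf$, and let
$z_{2}:[-\kappa^{3},\kappa^{3}]\to[-\kappa,\kappa]$ be the inverse of the
restriction of $G$ to $[-\kappa,\kappa]$. By \cite[Th.~6]{Z}, which also
allows a positive weight, the local extrema for the $C^{1}$ norm are exactly
the functions $u_{0}+\int_a^xz_{2}\circ F$, and they are maximizers. For the
$W^{1,p}$ norm they are not local extrema when $p<4$; the case
$4\leq p<\infty$ is left open after \cite[Prop.~4]{Z}. A related problem of
Gao and Ogden is examined in \cite{VZ}.

The closest general results assume that the second variation is uniformly
definite. An extremal then remains an extremum under perturbations whose
gradients are small in BMO. This is due to Firoozye \cite{Fi}, Kristensen and
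Taheri \cite{KT}, Campos Cordero \cite{CC} and, for Neumann problems, Spector
and Spector \cite{SS1,SS2}. For our functional it gives a sufficient condition
when $\|\nabla\overline u\|_{\infty}<\kappa$. Most of the work below concerns
the limiting case $\|\nabla\overline u\|_{\infty}=\kappa$, in which that
assumption fails. It has been known since Scheeffer's classical example that a
positive but degenerate second variation need not give a weak minimum. Here we
find exactly how strong the norm has to be.

The setting is as follows. Let $\Omega\subset\mathbb{R}^{n}$, $n\geq1$, be a
bounded connected open set with $C^{\infty}$ boundary and outer normal
$\mathbf n$. Let $\theta\in C(\overline\Omega)$ be positive, and let
$f\in L^{1}(\Omega)$ satisfy $\int_\Omega\theta f=0$. Set
\[
Y:=\{u\in C^{1}(\overline\Omega)\mid\nabla u\cdot\mathbf n=0\text{ on }
\partial\Omega\},\qquad
J(u):=\int_\Omega\theta\cdot\big(H(\nabla u)-fu\big).
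\]
By a \emph{norm} we mean a norm $N$ on a linear space $Z$ with
$Y\cap C^{\infty}(\overline\Omega)\subset Z\subset Y$. We call
$\overline u\in Y$ a local maximizer for $N$ if
$J(\overline u+h)\leq J(\overline u)$ for all $h\in Z$ with $N(h)$ small
enough, and similarly for minimizers. If $\overline u\in Z$, this is the usual
notion in $(Z,N)$. When $Z=Y\cap W^{s,p}(\Omega)$ carries the
Sobolev--Slobodeckij norm $\|\cdot\|_{s,p}$, where $s\geq1$ and
$1\leq p\leq\infty$, we speak of \emph{$(s,p)$-local} extrema. For noninteger
$s$, $W^{s,\infty}$ is the H\"older space. The norms in \cite{Z} correspond to
$s=1$. Put
\[
\sigma:=s-1-\frac1p,\qquad\gamma:=\frac{n-1}{2p},
\]
so that $s\geq1+n/p$ means $\sigma\geq2\gamma$. In that case define
\begin{equation}
\beta:=\begin{cases}
\dfrac{\sigma-2\gamma}{1-\gamma}&\text{if }\sigma<2,\\[2mm]
\sigma&\text{if }\sigma\geq2.
\end{cases}\label{beta}
\end{equation}
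Then $0\leq\beta\leq\sigma$, with $\beta=\sigma$ if $n=1$ or $p=\infty$.

Theorem \ref{t1} shows that, whatever the norm, a local extremum must be a
maximizer, and must be the unique (modulo constants) stationary point with
$|\nabla\overline u|\leq\kappa$. The main results are Theorems \ref{t2} and
\ref{t3}. The first says that on an interval, or on an annulus with radial
data, an $(s,p)$-local extremum exists if and only if
\[
s\geq1+\frac np,\qquad\|F\|_{\infty}\leq\kappa^{3},\qquad
\inf_{I}\frac1{|I|^{1+\beta}}\int_I\sqrt{\kappa^{3}-|F|}>0,
\]
where $I$ runs over subintervals and $F$ is the weighted primitive (\ref{F}).
The second treats smooth $\overline u$ on any domain; there $\beta$ is compared
with an index built from the orders of vanishing of
$\kappa^{2}-|\nabla\overline u|^{2}$ on the level sets of $\overline u$.

We write $A\lesssim B$ for $A\leq CB$, where $C$ does not depend on the
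perturbation or on the subintervals and subcubes involved, and $A\approx B$
for $A\lesssim B\lesssim A$. We use the following known facts; see
\cite{BM,BN,DS,T} for the embeddings and for (S1), (S2).

\smallskip
(S1) Multiplication by smooth functions and smooth changes of variables are
bounded on $W^{s,p}$, and
$\|h\|_{s,p}\lesssim\|h\|_{j,p}^{j+1-s}\|h\|_{j+1,p}^{s-j}$ for
$j=\lfloor s\rfloor$. On a box $[a,b]\times U$, the $L^{p}(U)$ norm of
$y\mapsto\|g(\cdot,y)\|_{s-1,p}$ is $\lesssim\|g\|_{s-1,p}$. A function of the
first variable alone has comparable norms on $[a,b]$ and on the box.

(S2) If $\sigma>0$ and $g\in W^{s-1,p}(a,b)$, then
$\|g\|_{\infty}\lesssim\|g\|_{s-1,p}$. For every interval $I\subset[a,b]$
there is a polynomial $P_{I}$ of degree at most $s$ with
$\sup_I|g-P_{I}|\lesssim|I|^{\sigma}\|g\|_{s-1,p}$.

(S3) Let $O\subset\mathbb{R}^{n}$ be a bounded Lipschitz domain and
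$s\geq1+n/p$. If $n\geq2$ and $p<\tilde p<\infty$, then $W^{s-1,p}(O)$ embeds
in $W^{n/\tilde p,\tilde p}(O)$. For all $n$ it embeds in
$\mathrm{BMO}(O)\cap L^{1}(O)$. By \cite[Prop.~2.1]{SS2} (with a dummy
variable if $n=1$),
\begin{equation}
\int_O|g|^{j+1}\lesssim\|g\|_{\mathrm{BMO}\cap L^{1}}\int_O|g|^{j}
\lesssim\|g\|_{s-1,p}\int_O|g|^{j}\qquad(j=2,3).\label{bmo}
\end{equation}

\section{Study of local extrema for an arbitrary norm}

Fix $\overline u\in Y$ and set $w:=\kappa^{2}-|\nabla\overline u|^{2}$. For
$\xi,\eta\in\mathbb{R}^{n}$ let
\begin{equation}
q_{\xi}(\eta):=\big(\lambda-\tfrac12|\xi|^{2}\big)|\eta|^{2}-(\xi\cdot\eta)^{2}
=\tfrac32(\kappa^{2}-|\xi|^{2})|\eta|^{2}
+\big(|\xi|^{2}|\eta|^{2}-(\xi\cdot\eta)^{2}\big).\label{q}
\end{equation}
Thus $-q_{\xi}$ is the Hessian of $H$ at $\xi$. Expanding $H$ gives
\begin{equation}
J(\overline u+h)-J(\overline u)=T(h)-Q(h)+B(h)+D(h),\label{exp}
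\end{equation}
where
\begin{align*}
T(h)&:=\int_\Omega\theta\,\big(G(\nabla\overline u)\cdot\nabla h-fh\big),&
Q(h)&:=\tfrac12\int_\Omega\theta\,q_{\nabla\overline u}(\nabla h),\\
B(h)&:=\tfrac12\int_\Omega\theta\,(\nabla\overline u\cdot\nabla h)|\nabla h|^{2},&
D(h)&:=\tfrac18\int_\Omega\theta\,|\nabla h|^{4}.
\end{align*}
We call $\overline u$ \emph{stationary} if $T=0$ on $C^{1}(\overline\Omega)$.

\begin{lemma}\label{l1}
The function $\overline u$ is a local maximizer for $N$ if and only if it is
stationary and
\begin{equation}
|B(h)|\lesssim N(h)Q(h),\qquad D(h)\lesssim N(h)^{2}Q(h)\qquad(h\in Z).
\label{crit}
\end{equation}
\end{lemma}

Proof. If these conditions hold, then $Q\geq0$ on $Z$, and (\ref{exp}) is at
most $-\frac12Q(h)$ for small $N(h)$.

Conversely, suppose that (\ref{exp}) is nonpositive for
$N(h)\leq\varepsilon$, and take $h\in Z$ with $N(h)=1$. Testing with $th$ and
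letting $t\to0^{\pm}$ gives $T(h)=0$. Testing with $\pm\varepsilon h$ gives
$\varepsilon|B(h)|+\varepsilon^{2}D(h)\leq Q(h)$, and (\ref{crit}) follows by
homogeneity.

To obtain stationarity, let $\rho$ be the distance to $\partial\Omega$, and
take $\chi\in C_{c}^{\infty}(\mathbb{R})$ with $\chi(0)=0$, $\chi'(0)=1$. For
$h\in C^{\infty}(\overline\Omega)$ and small $\delta>0$, the function
$h-\delta\chi(\rho/\delta)\nabla h\cdot\nabla\rho$ lies in
$Y\cap C^{\infty}(\overline\Omega)$. As $\delta\to0$ it tends to $h$ uniformly
and in $W^{1,1}$. Hence $T(h)=0$, and $T=0$ on $C^{1}(\overline\Omega)$ by
density. \hfill$\square$

\begin{proposition}\label{p2}
For every norm, $J$ has no local minimizer, and each local maximizer satisfies
$w\geq0$. Two stationary points whose gradients are bounded by $\kappa$ differ
by a constant.
\end{proposition}

Proof. Let $\overline u$ attain its maximum over $\overline\Omega$ at $x_{0}$.
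Then $\nabla\overline u(x_{0})=0$: if $x_{0}\in\partial\Omega$, the tangential
derivatives vanish by maximality and the normal one because $\overline u\in Y$.
So there is a nonzero $h\in C_{c}^{\infty}(\Omega\cap\{w>0\})$. By (\ref{q}),
$t\mapsto J(\overline u+th)$ has second derivative $-2Q(h)<0$ at $0$. Therefore
$\overline u$ is not a local minimizer.

The second assertion is Legendre's condition. If $w$ is negative somewhere,
choose $x_{1}\in\Omega$ with $w(x_{1})<0$ and put
$e:=\nabla\overline u(x_{1})$. Then $q_{\nabla\overline u}(e)<0$ near $x_{1}$.
For a smooth $\zeta\neq0$ supported there and
$h_{j}(x):=j^{-1}\zeta(x)\sin(je\cdot x)$, we have
$Q(h_{j})\to\frac14\int\theta\zeta^{2}q_{\nabla\overline u}(e)<0$, contrary to
(\ref{crit}).

Finally, by (\ref{q}), $H$ is strictly concave on $\{|\xi|\leq\kappa\}$, so
$(G(\xi)-G(\eta))\cdot(\xi-\eta)<0$ for distinct points of this ball. For
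stationary $u_{1},u_{2}$, testing with $u_{1}-u_{2}$ gives
$\int\theta\,(G(\nabla u_{1})-G(\nabla u_{2}))\cdot\nabla(u_{1}-u_{2})=0$. If
both gradients take values in the ball, they coincide. \hfill$\square$

\medskip
From now on we fix $\varphi\in C_{c}^{\infty}(0,1)$ with
$\int(\varphi')^{3}=1$ and, when $n\geq2$, a nonnegative
$\psi\in C_{c}^{\infty}((0,1)^{n-1})$ with $\int\psi^{3}=1$.

\begin{proposition}\label{p3}
If $\overline u$ is an $(s,p)$-local maximizer, then $s\geq1+n/p$. If moreover
$s=1+n/p$ and $2p>n-1$, then $w>0$ on $\overline\Omega$.
\end{proposition}

Proof. Take $x_{0}\in\Omega$, $0\neq\zeta\in C_{c}^{\infty}(\mathbb{R}^{n})$
and $h_{\delta}(x):=\delta\zeta((x-x_{0})/\delta)$. For small $\delta$,
\[
\|h_{\delta}\|_{s,p}\lesssim\delta^{1+n/p-s}\|\zeta\|_{s,p},\qquad
D(h_{\delta})\approx\delta^{n}\|\nabla\zeta\|_{4}^{4},\qquad
Q(h_{\delta})\lesssim\delta^{n}\|\nabla\zeta\|_{2}^{2}.
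\]
Letting $\delta\to0$ in the second inequality of (\ref{crit}), we get
$s\geq1+n/p$.

Let $s=1+n/p$. Divide the first inequality of (\ref{crit}) by $\delta^{n}$ and
let $\delta\to0$. With $\xi:=\nabla\overline u(x_{0})$ we obtain
\[
\Big|\int_{\mathbb{R}^{n}}(\xi\cdot\nabla\zeta)|\nabla\zeta|^{2}\Big|
\leq C\|\zeta\|_{s,p}\int_{\mathbb{R}^{n}}q_{\xi}(\nabla\zeta),
\]
where $C$ is independent of $x_{0}$ and $\zeta$. By continuity this also holds
for $x_{0}\in\partial\Omega$. Suppose that $|\xi|=\kappa$. In suitable
orthonormal coordinates $(t,y)$ we have $\xi=(\kappa,0)$ and
$q_{\xi}(\nabla\zeta)=\kappa^{2}|\nabla_{y}\zeta|^{2}$. If $n=1$, the choice
$\zeta=\varphi$ gives a contradiction. If $n\geq2$, take
$\zeta=\varphi(t)\psi(y/\ell)$ with $\ell\geq1$. Since
$\int\varphi'\varphi^{2}=0$, we get
$\ell^{n-1}\lesssim\ell^{(n-1)/p}\ell^{n-3}$. This fails for large $\ell$ when
$2p>n-1$. \hfill$\square$

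\medskip
These facts combine into our first result.

\begin{theorem}\label{t1}
\emph{(a)} For every norm, each local extremum of $J$ is a local maximizer, is
stationary, and satisfies $\|\nabla\overline u\|_{\infty}\leq\kappa$. The last
two properties determine it up to a constant.

\emph{(b)} If $s<1+n/p$, then $J$ has no $(s,p)$-local extremum.

\emph{(c)} A stationary $\overline u$ with
$\|\nabla\overline u\|_{\infty}<\kappa$ is a local maximizer for $N$ if and
only if $\|\nabla h\|_{4}^{2}\lesssim N(h)\|\nabla h\|_{2}$ on $Z$. It is an
$(s,p)$-local maximizer if and only if $s\geq1+n/p$.

\emph{(d)} If $s=1+n/p$ and $2p>n-1$ (for instance, for the $C^{1}$ norm), then
$\overline u\in Y$ is an $(s,p)$-local extremum if and only if it is stationary
and $\|\nabla\overline u\|_{\infty}<\kappa$.
\end{theorem}

Proof. Lemma \ref{l1} and Propositions \ref{p2} and \ref{p3} give (a) and (b).
In (c) we have $Q(h)\approx\|\nabla h\|_{2}^{2}$,
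$D(h)\approx\|\nabla h\|_{4}^{4}$ and
$|B(h)|\lesssim\|\nabla h\|_{2}\|\nabla h\|_{4}^{2}$. So the stated inequality
is equivalent to (\ref{crit}). For $s\geq1+n/p$ it follows from (\ref{bmo}).
Part (d) follows from (a), (c) and Proposition \ref{p3}. \hfill$\square$

\medskip
The sufficiency of $s\geq1+n/p$ in (c) is essentially \cite[Th.~4.1]{SS2},
applied to $-J$.

\section{Study of the cubic term}

Where $w$ vanishes, $Q$ does not control the derivative of $h$ along
$\nabla\overline u$, and we need a substitute for (\ref{bmo}).

Call \emph{dyadic} the closed intervals obtained from $[a,b]$ by repeated
bisection, including $[a,b]$. For $h\in C^{1}[a,b]$ and $\alpha\geq0$ set
\[
A_{\alpha}(h):=\sup_{\mathcal F}\sum_{I\in\mathcal F}|I|^{1+\alpha}\min_I(h')^{2},
\]
where $\mathcal F$ runs over the finite families of nonoverlapping dyadic
intervals. Clearly $A_{\alpha}\lesssim A_{\alpha'}$ if $\alpha\geq\alpha'$.
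Also, for a weight $\omega\geq0$,
\begin{equation}
\int_I\omega\gtrsim|I|^{1+\alpha}\ \text{ for all }I\quad\Longrightarrow\quad
A_{\alpha}(h)\lesssim\int_a^b\omega\,(h')^{2}.\label{Aw}
\end{equation}
Let $I^{-},I^{+}$ be the left and right halves of $I$, and put
\[
d_{I}(h):=\frac4{|I|^{2}}\Big(\int_{I^{+}}h-\int_{I^{-}}h\Big)
=\frac4{|I|^{2}}\int_Ih'(t)\operatorname{dist}(t,\partial I)\,dt.
\]
This is an average of $h'$ over $I$, with density at most $2/|I|$. Moreover,
$\frac14|I|^{3/2}d_{I}$ is a Haar coefficient of $h$. With Jensen's and
Bessel's inequalities, we obtain
\begin{equation}
\min_I|h'|\leq|d_{I}|,\qquad|I||d_{I}|^{j}\leq2\int_I|h'|^{j}\ \ (j=2,3),\qquad
\sum_{I\text{ dyadic}}|I|^{3}d_{I}^{2}\leq16\int_a^bh^{2}.\label{haar}
\end{equation}
With the first formula for $d_{I}$, the last inequality holds for all
$h\in L^{2}$. From (\ref{haar}) we get
\begin{equation}
A_{\alpha}(h)\lesssim\int_a^bh^{2}\qquad\text{for }\alpha\geq2.\label{A2}
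\end{equation}

The next lemma is the main estimate. Its proof uses a Calder\'on--Zygmund
stopping time in one variable and the $L^{1}$ Sobolev inequality in the others.

\begin{lemma}\label{l5}
Let $\sigma>0$ and $\sigma\geq2\gamma$.

\emph{(a)} For $h\in C^{1}[a,b]$ with $h'\in W^{s-1,p}$,
\[
\int_a^b|h'|^{3}\lesssim\|h'\|_{s-1,p}\,A_{\sigma}(h).
\]

\emph{(b)} Let $n\geq2$ and $R:=[a,b]\times U$, where
$U\subset\mathbb{R}^{n-1}$ is a closed cube. For $h=h(t,y)\in C^{1}(R)$ with
$h_{t}\in W^{s-1,p}$,
\[
\int_R|h_{t}|^{3}\lesssim\|h_{t}\|_{s-1,p}
\Big[\int_UA_{\beta}(h(\cdot,y))\,dy+\int_R\big(h^{2}+|\nabla_{y}h|^{2}\big)\Big].
\]
\end{lemma}

Proof. (a) We may assume that $g:=h'$ is not identically zero. Let
$K:=C\|g\|_{s-1,p}$, with $C$ so large that (S2) reads $|g|\leq K$ and
$\max_I|g-P_{I}|\leq K|I|^{\sigma}$. Put $L:=\max\{5,(b-a)^{-\sigma}\}$, and
call a dyadic interval $I$ \emph{large} if $\max_I|g|>LK|I|^{\sigma}$. The
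interval $[a,b]$ is not large. The maximal large intervals do not overlap, and
they cover $\{g\neq0\}$.

Let $I$ be one of them. Its parent is not large, so
$\max_I|g|\leq LK(2|I|)^{\sigma}$. Also $\max_I|P_{I}|\geq4K|I|^{\sigma}$. By
Markov's inequality $\max_I|P_{I}'|\lesssim|I|^{-1}\max_I|P_{I}|$, there is a
dyadic subinterval of $I$, of length a fixed fraction of $|I|$, on which
$|P_{I}|\geq2K|I|^{\sigma}$, and hence $|g|\geq K|I|^{\sigma}$. In this way we
obtain nonoverlapping dyadic intervals $I_{i}$, of lengths $\delta_{i}$, with
\begin{equation}
\min_{I_{i}}|g|\geq K\delta_{i}^{\sigma},\qquad
\int_a^b|g|^{3}\lesssim K^{3}\sum_i\delta_{i}^{1+3\sigma}.\label{stop}
\end{equation}
Since $A_{\sigma}(h)\geq K^{2}\sum_i\delta_{i}^{1+3\sigma}$, (a) follows.

(b) Suppose first that $\gamma\leq1$. By (\ref{beta}),
\begin{equation}
(1-\gamma)\beta+2\gamma\leq\sigma.\label{rel}
\end{equation}
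Denote the square bracket in the statement by $P$, and let
$X:=\int_R|h_{t}|^{3}<\infty$. For $y\in U$ write
$A(y):=A_{\beta}(h(\cdot,y))$, $d_{I}(y):=d_{I}(h(\cdot,y))$, and
\[
M(y):=\int_a^b|h_{t}|^{3}dt,\qquad
E(y):=\int_a^b\big(h^{2}+|\nabla_{y}h|^{2}\big)dt,\qquad
\Phi_{\mathcal F}(y):=\sum_{I\in\mathcal F}|I|^{2}|d_{I}(y)|^{5/2}.
\]
Each $\Phi_{\mathcal F}$ is of class $C^{1}$, and
$\nabla d_{I}=d_{I}(\nabla_{y}h)$. By the Cauchy--Schwarz inequality and
(\ref{haar}),
\[
\Phi_{\mathcal F}+|\nabla\Phi_{\mathcal F}|\lesssim
\Big(\sum_{I\in\mathcal F}|I||d_{I}|^{3}\Big)^{1/2}
\Big(\sum_{I\in\mathcal F}|I|^{3}\big(d_{I}^{2}+|\nabla d_{I}|^{2}\big)\Big)^{1/2}
\lesssim(ME)^{1/2}.
\]
The majorant is continuous and independent of $\mathcal F$. Therefore
$\Phi:=\sup_{\mathcal F}\Phi_{\mathcal F}$ is Lipschitz and satisfies the same
bound almost everywhere. Let $r:=(n-1)/(n-2)$, with $r=\infty$ if $n=2$. The
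embedding $W^{1,1}(U)\subset L^{r}(U)$ gives
\begin{equation}
\|\Phi\|_{r}\lesssim\int_U(ME)^{1/2}\leq(XP)^{1/2}.\label{Phi}
\end{equation}

For almost every $y$ apply (\ref{stop}) to $g=h_{t}(\cdot,y)$, with $K=K(y)$;
slices with $g=0$ can be ignored. We have
\[
A(y)\geq K^{2}\sum_i\delta_{i}^{1+\beta+2\sigma},\qquad
\Phi(y)\geq K^{5/2}\sum_i\delta_{i}^{2+5\sigma/2}.
\]
Set $\tau:=2\gamma/(1+\gamma)\in[0,1]$. By (\ref{rel}),
\[
(1-\tau)(1+\beta+2\sigma)+\tau\Big(2+\frac{5\sigma}2\Big)
=1+2\sigma+\frac{(1-\gamma)\beta+2\gamma+\gamma\sigma}{1+\gamma}\leq1+3\sigma .
\]
As $\delta_{i}\leq b-a$, H\"older's inequality for the sum in (\ref{stop})
yields
\[
M\lesssim K^{3}(A/K^{2})^{1-\tau}(\Phi/K^{5/2})^{\tau}
=K^{1-\tau/2}A^{1-\tau}\Phi^{\tau}.
\]
The definition of $\gamma$ gives $(1-\tau/2)/p=\tau/(n-1)$, that is,
$(1-\tau/2)/p+(1-\tau)+\tau/r=1$. Integrating over $U$ and using H\"older's
inequality and (\ref{Phi}), we find
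\[
X\lesssim\|K\|_{p}^{1-\tau/2}P^{1-\tau}(XP)^{\tau/2}.
\]
Hence $X\lesssim\|K\|_{p}P$, and $\|K\|_{p}\lesssim\|h_{t}\|_{s-1,p}$ by (S1).

If $\gamma>1$, let $\tilde p:=(n-1)/2>p$. For the pair
$(1+n/\tilde p,\tilde p)$ the parameters $\gamma,\sigma,\beta$ take the values
$1,2,2$. Apply the case already proved to this pair, and use (S3) and
(\ref{A2}). \hfill$\square$

\medskip
In the rest of this section $\overline u$ is stationary and $w\geq0$. Let $S$
be a compact manifold of dimension $n-1$, possibly with boundary or corners (a
point if $n=1$). A smooth embedding $\Psi:[a,b]\times S\to\overline\Omega$ is
an \emph{adapted cylinder} if $\partial_{t}\Psi$ is orthogonal to the slices
$\Psi(\{t\}\times S)$ and $(\nabla\overline u)\circ\Psi$ is everywhere a scalar
multiple of $\partial_{t}\Psi$. We use $(t,y)$ as coordinates on its image. By
(\ref{q}), the eigenvalues of $q_{\nabla\overline u}$ are $\frac32w$ in the
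direction $\partial_{t}\Psi$ and
$\lambda-\frac12|\nabla\overline u|^{2}\geq\kappa^{2}$ in the orthogonal
directions. Thus
\begin{equation}
q_{\nabla\overline u}(\nabla h)\approx w\,h_{t}^{2}+|\nabla_{y}h|^{2}.\label{Qc}
\end{equation}
We call the cylinder an \emph{adapted box} if $S$ is a cube $U$. We call it a
\emph{layer} if each element of $C_{c}^{\infty}(a,b)$, viewed as a function of
$t$ and extended by zero, lies in $Y\cap C^{\infty}(\overline\Omega)$.

\begin{lemma}\label{l6}
Let $\overline u$ be an $(s,p)$-local maximizer, and consider an adapted
cylinder on which $\nabla\overline u$ does not vanish. There is
$\varepsilon\in(0,1)$ such that, for intervals $I\subset[a,b]$ of length
$\delta\leq\varepsilon$, the following hold.

\emph{(a)} If the cylinder is a layer, then
$\delta^{1+\sigma}\lesssim\int_{I\times S}w$.

\emph{(b)} If it is a box, $n\geq2$, and $V\subset U$ is a cube of side
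$\ell\geq\delta/\varepsilon$, then
\[
\delta^{\sigma}\lesssim\ell^{2\gamma}
\Big(\frac1{\delta\ell^{n-1}}\int_{I\times V}w+\frac{\delta^{2}}{\ell^{2}}\Big).
\]
\end{lemma}

Proof. In (b), write $I=[t_{0},t_{0}+\delta]$ and $V=y_{0}+[0,\ell]^{n-1}$, and
take
\[
h:=\delta\,\varphi\big((t-t_{0})/\delta\big)\,\psi\big((y-y_{0})/\ell\big)
\in C_{c}^{\infty}(\Omega).
\]
Its derivatives of order $j$ are $O(\delta^{1-j})$, and its support has measure
$O(\delta\ell^{n-1})$. By (S1) and (\ref{Qc}),
\[
\|h\|_{s,p}\lesssim\delta^{-\sigma}\ell^{2\gamma},\qquad
Q(h)\lesssim\int_{I\times V}w+\delta\ell^{n-1}\frac{\delta^{2}}{\ell^{2}}.
\]
In the coordinates $(t,y)$ we have
$B(h)=\int\rho\,h_{t}^{3}+O\big(\int|h_{t}||\nabla_{y}h|^{2}\big)$, where
$\rho$ is a fixed continuous function without zeros on the box. The second term
is $O(\varepsilon^{2}\delta\ell^{n-1})$. Replacing $\rho(t,y)$ by
$\rho(t_{0},y)$ changes the first term by $o(\delta\ell^{n-1})$, uniformly as
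$\delta\to0$, and
$|\int\rho(t_{0},y)h_{t}^{3}|\geq\delta\ell^{n-1}\min|\rho|$. So
$|B(h)|\gtrsim\delta\ell^{n-1}$ if $\varepsilon$ is small, and (\ref{crit})
gives (b).

For (a), take $h:=\delta\varphi((t-t_{0})/\delta)$. (We may assume that $S$ is
connected.) In the same way $\|h\|_{s,p}\lesssim\delta^{-\sigma}$,
$Q(h)\lesssim\int_{I\times S}w$ and $|B(h)|\gtrsim\delta$. \hfill$\square$

\begin{lemma}\label{l7}
Let $s\geq1+n/p$. Suppose that each zero of $w$ has a neighborhood in
$\overline\Omega$ contained in an adapted box $R$ for which
\begin{equation}
\int_R|h_{t}|^{3}\lesssim\|h\|_{s,p}\,Q(h)\qquad(h\in Y\cap W^{s,p}).\label{loc}
\end{equation}
Then $\overline u$ is an $(s,p)$-local maximizer.
\end{lemma}

Proof. By (\ref{bmo}) and (\ref{Qc}), estimate (\ref{loc}) also holds with
$\nabla_{y}h$ in place of $h_{t}$, and so with $\nabla h$. A point where $w>0$
has a neighborhood in $\overline\Omega$ which is the closure of a Lipschitz
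domain and on which $q_{\nabla\overline u}(\eta)\gtrsim|\eta|^{2}$. There the
same estimate for $\nabla h$ follows from (\ref{bmo}). By compactness,
\[
|B(h)|\lesssim\int_\Omega|\nabla h|^{3}\lesssim\|h\|_{s,p}\,Q(h).
\]
Using (\ref{bmo}) with $j=3$, we get $D(h)\lesssim\|h\|_{s,p}^{2}Q(h)$. Now
Lemma \ref{l1} applies. \hfill$\square$

\section{Study of local extrema for the Sobolev norms}

Let first $\Omega=(a,b)$ and $r:=x$, or else $n\geq2$,
$\Omega=\{a<|x|<b\}$ with $a>0$, and $r:=|x|$. Assume that $\theta$ and $f$
depend only on $r$; no symmetry is required of the elements of $Y$. As in
\cite[Sect.~4]{Z}, put
\begin{equation}
F(r):=-\frac1{r^{n-1}\theta(r)}\int_a^rt^{n-1}\theta(t)f(t)\,dt.\label{F}
\end{equation}
This function is continuous and vanishes at $a$ and $b$.

\begin{theorem}\label{t2}
In this situation, let $s\geq1$, $1\leq p\leq\infty$ and $\overline u\in Y$.
The following are equivalent:

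\emph{(i)} $\overline u$ is an $(s,p)$-local extremum of $J$.

\emph{(ii)} $\overline u$ is an $(s,p)$-local maximizer of $J$.

\emph{(iii)} $s\geq1+n/p$, $\|F\|_{\infty}\leq\kappa^{3}$,
$\overline u(x)=u_{0}+\int_a^rz_{2}\circ F$ for some $u_{0}\in\mathbb{R}$, and
there is $c>0$ such that
\begin{equation}
\int_I\sqrt{\kappa^{3}-|F|}\geq c\,|I|^{1+\beta}\quad\text{for all intervals }
I\subset[a,b].\label{cond}
\end{equation}
\end{theorem}

Proof. Theorem \ref{t1} shows that (i) and (ii) are equivalent and imply
$s\geq1+n/p$. Integration by parts along rays gives
$\int_\Omega\theta fh=\int_\Omega\theta F\,\partial_{r}h$ for all
$h\in C^{1}(\overline\Omega)$. Hence, if $\|F\|_{\infty}\leq\kappa^{3}$, the
function in (iii) is a stationary point in $Y$ with gradient bounded by
$\kappa$.

Suppose that (ii) holds. Testing $T=0$ with functions of $r$ shows that $F(r)$
is the mean of the radial component of $G(\nabla\overline u)$ over the sphere
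of radius $r$; for $n=1$, $F=G(\overline u')$. Since
$|\nabla\overline u|\leq\kappa$, we get $|F|\leq\kappa^{3}$. By uniqueness,
$\overline u$ has the form stated in (iii).

It remains to prove, for this $\overline u$ and $s\geq1+n/p$, that (ii) is
equivalent to (\ref{cond}). With $v:=z_{2}\circ F$ we have
$w=\kappa^{2}-v^{2}$ and
\[
\kappa^{6}-F^{2}=\tfrac14(\kappa^{2}-v^{2})^{2}(4\kappa^{2}-v^{2}).
\]
So $w\approx\sqrt{\kappa^{3}-|F|}$, and (\ref{cond}) means
$\int_Iw\gtrsim|I|^{1+\beta}$. Polar coordinates, with $t=r$, provide layers
and, through charts of the sphere, adapted boxes.

Assume (ii). It suffices to prove (\ref{cond}) for short intervals. Cover the
zeros of $w$ by the interiors of finitely many compact intervals on which
$v\neq0$. A short interval $I$ lies either in one of these or in a fixed
compact set where $w>0$, and only the first case needs an argument. If
$\beta=\sigma$, use Lemma \ref{l6}(a). Otherwise $0<\gamma<1$, $0\leq\beta<2$
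and $\sigma-\beta=\gamma(2-\beta)$. Let $\delta:=|I|$ and
$\ell:=L\delta^{1-\beta/2}$ with $L\geq1/\varepsilon$. For $\delta$ small
(depending on $L$), Lemma \ref{l6}(b) gives
\[
\delta^{\beta}\leq CL^{2\gamma}\frac1\delta\int_Iw+CL^{2\gamma-2}\delta^{\beta},
\]
with $C$ independent of $L$. Fixing $L$ with $CL^{2\gamma-2}\leq\frac12$, we
obtain (\ref{cond}).

Assume now (\ref{cond}). If $\beta=0$, then $w>0$ everywhere and Theorem
\ref{t1}(c) applies. Let $\beta>0$, so that $\sigma>0$. For $n=1$, Lemma
\ref{l5}(a) and (\ref{Aw}) give (\ref{loc}). For $n\geq2$, take a polar box
$R=[a,b]\times U$ and write $h=h_{0}+h_{1}$ on $R$, where $h_{0}(t)$ is the
mean of $h(t,\cdot)$ over $U$. By (S1), the $t$-derivatives of both terms have
$W^{s-1,p}$ norms $\lesssim\|h\|_{s,p}$. Since $w$ depends only on $t$,
Jensen's and Poincar\'e's inequalities and (\ref{Qc}) give
\[
\int_a^bw\,(h_{0}')^{2}
+\int_R\big(w\,(\partial_{t}h_{1})^{2}+h_{1}^{2}+|\nabla_{y}h_{1}|^{2}\big)
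\lesssim Q(h).
\]
Apply Lemma \ref{l5}(a) to $h_{0}$ and Lemma \ref{l5}(b) to $h_{1}$, using
$A_{\sigma}\lesssim A_{\beta}$ and (\ref{Aw}). This proves (\ref{loc}), and
(ii) follows from Lemma \ref{l7}. \hfill$\square$

\medskip
We return to arbitrary $\Omega$, $\theta$ and $f$. Let
$\overline u\in Y\cap C^{\infty}(\overline\Omega)$ satisfy $w\geq0$, and let
$x$ be a zero of $w$. Denote by $\Sigma_{x}$ the connected component containing
$x$ of
\[
\{x'\in\overline\Omega\mid\overline u(x')=\overline u(x),\
\nabla\overline u(x')\neq0\}.
\]
Since $\nabla\overline u$ is tangent to $\partial\Omega$, this is a smooth
hypersurface with boundary $\Sigma_{x}\cap\partial\Omega$ (a point if $n=1$).
The \emph{order} of a smooth function at a point is the least order of a
derivative that does not vanish there; it is $\infty$ if all of them vanish.
Let $m(x)$ be the order of the restriction $w|_{\Sigma_{x}}$ at $x$, with
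$m(x):=\infty$ if $n=1$. Let $k(x)$ be the least order of $w$, as a function on
$\overline\Omega$, at the points of $\Sigma_{x}$. Thus $k(x)=0$ unless $w$
vanishes on all of $\Sigma_{x}$. Define
\[
\mu(x):=\begin{cases}
\dfrac{2m(x)}{m(x)+2}&\text{if }m(x)<\infty,\\[3mm]
\max\{2,k(x)\}&\text{if }m(x)=\infty.
\end{cases}
\]

\begin{theorem}\label{t3}
Let $s\geq1$, $1\leq p\leq\infty$ and
$\overline u\in Y\cap C^{\infty}(\overline\Omega)$. The following are
equivalent:

\emph{(i)} $\overline u$ is an $(s,p)$-local extremum of $J$.

\emph{(ii)} $\overline u$ is an $(s,p)$-local maximizer of $J$.

\emph{(iii)} $s\geq1+n/p$, $\overline u$ is stationary,
$\|\nabla\overline u\|_{\infty}\leq\kappa$, and $\mu(x)\leq\beta$ at every
$x\in\overline\Omega$ with $|\nabla\overline u(x)|=\kappa$.
\end{theorem}

Proof. By Theorem \ref{t1} we may assume that $s\geq1+n/p$, $\overline u$ is
stationary and $w\geq0$. We must show that (ii) holds exactly when
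$\mu\leq\beta$ on $\{w=0\}$.

Let $w(x)=0$. The field $\nabla\overline u/|\nabla\overline u|^{2}$ is tangent
to $\partial\Omega$. Flowing a chart of $\Sigma_{x}$ along it produces an
adapted box $[-\eta,\eta]\times U$ with $t=\overline u-\overline u(x)$. Every
point of $\Sigma_{x}$ has such a box as a neighborhood in $\overline\Omega$;
boundary points correspond to points on a face of $U$. As $w$ is smooth and
nonnegative for $t$ in a slightly larger interval, Glaeser's inequality
$w_{t}^{2}\lesssim w$ holds on the box. Therefore
\begin{equation}
\big|\sqrt{w(t,y)}-\sqrt{w(t',y)}\big|\lesssim|t-t'|.\label{gla}
\end{equation}

\emph{Necessity.} Assume (ii). Let first $n\geq2$, write $x=(0,y_{0})$, and let
$j\leq m(x)$ be a positive integer. Take a cube $V\subset U$ of small side
$\ell$ containing $y_{0}$, and $I:=[0,\delta]$ with $\delta:=\ell^{1+j/2}$. By
(\ref{gla}), $w\lesssim\ell^{j}+\delta^{2}\lesssim\ell^{j}$ on $I\times V$.
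Lemma \ref{l6}(b) gives $\ell^{\sigma(1+j/2)}\lesssim\ell^{2\gamma+j}$, whence
\[
\sigma\geq2\gamma+(1-\gamma)\frac{2j}{j+2}.
\]
If $m(x)<\infty$ and $\sigma<2$, the choice $j=m(x)$ gives $\mu(x)\leq\beta$.
If $m(x)<\infty$ and $\sigma\geq2$, then $\mu(x)<2\leq\beta$. If
$m(x)=\infty$, letting $j\to\infty$ gives $\beta=\sigma\geq2$, which suffices
when $k(x)=0$.

There remains the case $k(x)\geq1$, which includes $n=1$. Here
$|\nabla\overline u|=\kappa$ on $\Sigma_{x}$, so $\Sigma_{x}$ is closed, and
hence compact. Flowing all of $\Sigma_{x}$ produces an adapted cylinder. It is
a layer, because functions of $t$ have gradients parallel to
$\nabla\overline u$. On this layer $w\lesssim|t|^{j}$ for every integer
$1\leq j\leq k(x)$, and also for $j=2$ by (\ref{gla}). Lemma \ref{l6}(a) gives
$\sigma\geq\max\{2,k(x)\}$, so $\beta=\sigma\geq\mu(x)$.

\emph{Sufficiency.} Let $w(x)=0$ and $\mu(x)\leq\beta$; in particular
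$\sigma>0$. By Lemma \ref{l7}, it is enough to prove (\ref{loc}) on a box
$R=[-\eta,\eta]\times U$ around $x$.

\emph{Case $\sigma\geq2$.} Then $k:=k(x)\leq\sigma$. Choose
$x_{1}\in\Sigma_{x}$ at which $w$ has order $k$. All derivatives of $w$ of
order less than $k$ vanish on $\Sigma_{x}$. Hence $w=t^{k}w_{1}$ near $x_{1}$,
with $w_{1}$ continuous and $w_{1}(x_{1})\neq0$. So $w\gtrsim|t|^{k}$ on a box
$[-\eta,\eta]\times U_{1}$ around $x_{1}$. Join the charts $U$ and $U_{1}$ by a
finite chain of overlapping cubical charts of $\Sigma_{x}$, and decrease $\eta$
so that all the corresponding boxes are defined.

Let $h_{0}(t)$ be the mean of $h(t,\cdot)$ over $U_{1}$. By (\ref{Aw}) and
(\ref{Qc}),
\[
A_{\sigma}(h_{0})\lesssim A_{k}(h_{0})\lesssim
\int_{-\eta}^{\eta}|t|^{k}(h_{0}')^{2}\lesssim Q(h).
\]
Lemma \ref{l5}(a) and (S1) give $\int|h_{0}'|^{3}\lesssim\|h\|_{s,p}Q(h)$,
which settles the case $n=1$. For $n\geq2$ let $h_{1}:=h-h_{0}$. For fixed $t$,
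apply Poincar\'e's inequality in each chart of the chain and compare the means
on the overlaps. After integration in $t$, (\ref{Qc}) yields
$\int_R(h_{1}^{2}+|\nabla_{y}h_{1}|^{2})\lesssim Q(h)$. Since $\beta\geq2$,
Lemma \ref{l5}(b) and (\ref{A2}) give
$\int_R|\partial_{t}h_{1}|^{3}\lesssim\|h\|_{s,p}Q(h)$. Thus (\ref{loc}) holds.

\emph{Case $\sigma<2$.} Now $\mu:=\mu(x)<2$, so $m:=m(x)$ is finite and
$n\geq2$. Choose $R$ so that some $y$-derivative of $w$ of order $m$ has no
zero on $R$. After decreasing $\eta$, we also have $w>0$ on
$R_{1}:=[-\eta,\eta]\times U_{1}$ for some closed cube $U_{1}\subset U$. Let
$\tilde h$ be $h$ minus its mean over $R_{1}$. Poincar\'e's inequality, first
in $y$ and then on $R_{1}$, gives
\begin{equation}
\int_R\tilde h^{2}\lesssim\int_{R_{1}}\tilde h^{2}+\int_R|\nabla_{y}h|^{2}
\lesssim Q(h).\label{poin}
\end{equation}
Write $d_{I}(y):=d_{I}(\tilde h(\cdot,y))$. We claim that
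\begin{equation}
\sum_{I\text{ dyadic}}|I|^{1+\mu}\int_Ud_{I}^{2}\lesssim Q(h).\label{sub}
\end{equation}
This is a dyadic form of the subelliptic estimates of H\"ormander \cite{H} and
Fefferman and Phong \cite{FP}. We give a direct proof, valid up to the
boundary.

Let $V\subset U$ be a cube of small side $\ell$, fix $t$, and rescale
$w(t,\cdot)|_{V}$ to the unit cube. The result differs by $O(\ell^{m+1})$ from
its Taylor polynomial $\Pi$ of degree $m$, and one coefficient of $\Pi$ has
modulus $\gtrsim\ell^{m}$. By the equivalence of norms on polynomials of degree
at most $m$, we have $\max|\Pi|\gtrsim\ell^{m}$ and
$\max|\nabla\Pi|\lesssim\max|\Pi|$. Hence $w(t,\cdot)\gtrsim\ell^{m}$ on a
subset of $V$ of measure $\gtrsim|V|$, uniformly in $t$ and $V$.

Let $I$ be dyadic, of small length $\delta$. Divide $U$ into equal cubes of
side $\ell\approx\delta^{2/(m+2)}$. Then $\ell^{m}\approx\delta^{\mu}$ and
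$\delta^{\mu}\ell^{2}\approx\delta^{2}$. Use the preceding paragraph at one
point $t\in I$, and then (\ref{gla}), noting that $\delta=o(\delta^{\mu/2})$.
We obtain a set $U_{I}\subset U$, occupying at least a fixed fraction of each
cube, such that $w\geq c\delta^{\mu}$ on $I\times U_{I}$, with $c>0$
independent of $I$. Poincar\'e's inequality on the cubes gives
\[
\int_Ud_{I}^{2}\lesssim\int_{U_{I}}d_{I}^{2}+\ell^{2}\int_U|\nabla d_{I}|^{2}.
\]
Multiplying by $\delta^{1+\mu}$ and using (\ref{haar}), we get
\[
\delta^{1+\mu}\int_Ud_{I}^{2}\lesssim
\int_{I\times U}\delta^{\mu}\mathbf 1_{\{w\geq c\delta^{\mu}\}}h_{t}^{2}
+\delta^{3}\int_U|\nabla d_{I}|^{2}.
\]
Since $\mu>0$, the sum of $\delta^{\mu}\mathbf 1_{\{w\geq c\delta^{\mu}\}}$
over the dyadic lengths $\delta$ is $\lesssim w$. Summed over $I$, the first
terms on the right are therefore $\lesssim\int_Rw\,h_{t}^{2}$. By (\ref{haar}),
the second terms sum to at most $16\int_R|\nabla_{y}h|^{2}$. The finitely many
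long intervals that we omitted contribute $\lesssim\int_R\tilde h^{2}$. Now
(\ref{Qc}) and (\ref{poin}) prove (\ref{sub}).

Finally, on each slice
$A_{\beta}\lesssim A_{\mu}\leq\sum_I|I|^{1+\mu}d_{I}^{2}$. Lemma \ref{l5}(b),
applied to $\tilde h$, together with (\ref{poin}) and (\ref{sub}), gives
(\ref{loc}). \hfill$\square$

\section{Discussion of Theorem 6 from Z\u{a}linescu's paper \cite{Z}}

Take $n=1$ and $(s,p)=(1,\infty)$. Then $\beta=0$, and (\ref{cond}) says that
$\|F\|_{\infty}<\kappa^{3}$. This inequality is a hypothesis in
\cite[Th.~6]{Z}. Theorem \ref{t2} shows that it is also necessary for a local
extremum to exist, and that no assumption on the zeros of $f$ or $F$ is needed.
Under this inequality the stationary point is unique modulo constants, as in
\cite{Z}: the relations $G(\overline u')=F$ and $\overline u'(a)=0$ force
$|\overline u'|<\kappa$ by continuity. If $\theta=1$ and $f$ is continuous with
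a single zero, then $\|F\|_{\infty}=\frac12\|f\|_{1}$. So the exact bound is
$\|f\|_{1}<2\kappa^{3}$, twice the one in \cite{GL}.

For $s=1$ and $p<\infty$ there is no local extremum, by Theorem \ref{t1}(b).
Since $J$ ignores constants and $\|h\|_{1,p}\approx|h(a)|+\|h'\|_{p}$, this
answers the question in \cite{Z}: the stationary point is not a local maximizer
for any $p\in[4,\infty)$. This part is elementary. It needs only perturbations
of $u'$ with fixed height and small support, of the kind used in \cite{VZ}.

For a limiting load the answer depends on how $|F|$ touches $\kappa^{3}$. If
$\kappa^{3}-|F(x)|\approx|x-x_{0}|^{j}$ on $[a,b]$, then (\ref{cond}) means
$\beta\geq j/2$. A local extremum therefore exists exactly when
\[
s\geq1+\frac j2+\frac1p .
\]
For example, at a nondegenerate maximum ($j=2$) there is a local maximizer for
the $C^{1,1}$ norm, and no local extremum for any $C^{1,\alpha}$ norm with
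$\alpha<1$.

\section{Discussion of the problem from Lu and Gao's paper \cite{LG}}

When all functions are radial, the problem on an annulus reduces to one on an
interval, as shown in \cite[Sect.~4]{Z}. With general competitors the candidate
for a maximizer is unchanged, but the norms for which it is a local maximizer
depend on $n$. Suppose that $\kappa^{3}-|F(r)|\approx(r-r_{0})^{2}$. Against
radial perturbations, the function in Theorem \ref{t2} is a local maximizer
exactly for $s\geq2+1/p$. Against all perturbations, the conditions
$\sigma\geq2\gamma$ and $\beta\geq1$ read
\begin{equation}
s\geq\max\Big\{1+\frac np,\ 2+\frac{n+1}{2p}\Big\}.\label{gen}
\end{equation}
For the $W^{3,2}$ norm it is thus a local maximizer among radial functions in
every dimension, but among all functions only when $n\leq3$.

On a general domain with smooth $\theta$, every
$\overline u\in Y\cap C^{\infty}(\overline\Omega)$ is stationary for the load
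$f=-\theta^{-1}\operatorname{div}(\theta G(\nabla\overline u))$. Suppose that
$\|\nabla\overline u\|_{\infty}=\kappa$ and that $m:=\sup m(x)$ is finite.
Theorem \ref{t3} says that $\overline u$ is an $(s,p)$-local maximizer if and
only if
\[
s\geq1+\frac np+\frac m{m+2}\max\Big\{0,\ 2-\frac{n-1}p\Big\}.
\]
In particular, the restriction $2p>n-1$ in Theorem \ref{t1}(d) cannot be
removed. If $|\nabla\overline u|^{2}$ reaches $\kappa^{2}$ only at
nondegenerate interior maxima, then for $n\geq2$ we have $m=2$ and obtain
(\ref{gen}) again. For $n=1$ we have $k(x)=2$, and the condition is
$s\geq3+1/p$. In the H\"older scale, such a smooth stationary point thus
requires the $C^{3}$ norm on an interval, while the $C^{2}$ norm suffices in
all higher dimensions.

One situation is not covered by an explicit criterion. It is that of a
nonsmooth stationary point with $\|\nabla\overline u\|_{\infty}=\kappa$,
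outside the setting of Theorem \ref{t2}, for the pairs $(s,p)$ not settled by
Theorem \ref{t1}(b) and (d). There we have only the characterization in Lemma
\ref{l1}.

\end{document}
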